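# Bayes Security from a Near-Linear Number of Likelihood Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes security $\beta^*$ of a channel is determined by its two most distinguishable secrets. With $n$ secrets and an output space too large to enumerate, the standard way to find them is to compare all $\binom n2$ pairs. We show that this is unnecessary whenever one can run the channel and evaluate the likelihood of an output. In this model: i) $\tilde O(n(\delta+\eta)/\eta^2)$ queries, where $\delta=1-\beta^*$, give $\beta^*$ and a leakiest pair to additive accuracy $\eta$ with constant probability, for any output space; ii) this is optimal up to logarithmic factors; and iii) for fixed $\eta$, the total running time can also be made $n^{2-c}$ for some $c>0$. In contrast, quadratically many queries are needed to find the *least* leaky pair, or to estimate $\beta^*$ non-adaptively. Near-linear query bounds also hold for the risk of each individual secret, for every monotone norm of the pairwise total variation distances, for approximate differential privacy at fixed $\varepsilon$, and for adversaries with a fixed number of guesses.

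## I. Introduction

A security metric helps a designer only if it can be evaluated on the system at hand. Worst-case metrics are costly in this respect, because the worst case has to be found before it can be measured.

Chatzikokolakis, Cherubin, Palamidessi and Troncoso [1] define Bayes security as the smallest ratio, over all priors, between an optimal adversary's error after and before seeing the output. They prove that the minimum is attained on two secrets. This leaves a search over $\binom n2$ pairs, which they identify as the computational bottleneck. They give a factor-two approximation of the advantage $1-\beta^*$, and a pruning heuristic based on the triangle inequality. For general metrics, no algorithm with subquadratically many distance queries beats the factor two [3].

**Explicit channels.** If the channel is given as a matrix with $m$ columns, $\beta^*$ can be computed exactly in time linear in $n$ and exponential in $m$ [1]. It can be approximated by sketching the rows [4] and searching for a farthest pair [5]. These methods read the whole matrix. This is infeasible when outputs are traces, texts, or the results of many composed mechanisms.

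**Implicit channels.** For many such systems one can still sample an output and compute its probability under a given secret. With this access, one total variation distance costs $O(1/\eta^2)$ queries [6]; see [7] for relative error on product distributions. The method of Karp, Luby and Madras [8] estimates the multiplicative leakage capacity, which is the measure of a union of $n$ sets, at a cost linear in $n$. For Bayes security, the best general bound we know of is $O(n^2/\eta^2)$, obtained by measuring each pair. Bandit methods for distance problems (e.g., [9]) do not remove the quadratic term, since they look at each candidate at least once, and here the candidates are pairs.

**This paper.** We show that finding the worst of the $\binom n2$ pairs costs about as much as measuring $n$ of them. No assumption is made on the channel. The algorithm cannot work by estimating all pairs, because that provably takes $\Omega(n^2)$ queries. It relies on an asymmetry: evidence that secrets are *hard* to distinguish can be shared among many pairs, even when that evidence lies on outputs that few secrets produce.

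Our contributions, all in the sampling-and-likelihood model unless stated otherwise, are:

✓ An algorithm that estimates $\beta^*$ and finds a leakiest pair with a near-linear number of queries (Section III).

✓ A lower bound that matches it in $n$, $\eta$ and $1-\beta^*$, up to logarithmic factors. We also show that fixed-precision measurements of $\beta$, at any priors, cannot avoid the quadratic cost (Section IV).

✓ Near-linear query bounds for several related notions (Section V).

✓ A subquadratic bound on the total running time at fixed accuracy, with applications to composed and black-box systems (Section VI).

Proofs are in the appendix.

## II. Preliminaries

A channel $\mathcal C$ maps a secret $s\in[n]$, $n\ge2$, to an output $o\in\mathbb O$ with probability $\mathcal C_{s,o}$. We write $\mathcal C_s$ for row $s$, and $\mathcal D(X)$ for the set of distributions on $X$. We take $\mathbb O$ to be finite. The upper bounds hold unchanged for densities with respect to a common $\sigma$-finite measure.

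**Bayes security.** For a prior $\pi$, let $R^*(\pi,\mathcal C)=1-\sum_o\max_s\pi_s\mathcal C_{s,o}$ and $G(\pi)=1-\max_s\pi_s$. When $G(\pi)>0$, let $\beta(\pi,\mathcal C)=R^*(\pi,\mathcal C)/G(\pi)$. Bayes security is $\beta^*=\min_\pi\beta(\pi,\mathcal C)$.

The *overlap* of a nonempty set $e$ of secrets is
$$\omega(e)=\sum_o\min_{s\in e}\mathcal C_{s,o}.$$
For a pair, $\omega(a,b)=1-\mathrm{tv}(\mathcal C_a,\mathcal C_b)$. By [1, Theorems 1 and 2],
$$\beta^*=\min_{a\ne b}\omega(a,b).$$
We call $\delta=1-\beta^*$ the *advantage*. A pair is *$\eta$-leakiest* if its overlap is at most $\beta^*+\eta$. Throughout, $\eta\in(0,1)$ and $L=\ln(2n/\eta)$.

**Access model.** A *query* is one of the following.

- A *run* on a chosen secret $s$ returns an independent output $o\sim\mathcal C_s$.
- An *evaluation* at a chosen $(s,o)$ returns $\mathcal C_{s,o}$.

Queries may depend on earlier answers. Running times count queries, random draws and operations on reals at unit cost.

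**Rows as sets.** A *set system* consists of a measure $\mu$ and measurable sets $A_1,\dots,A_n$ of measure at most 1, with two operations.

- $\mathsf{draw}(s)$ returns a point of $A_s$, which lies in $Z\subseteq A_s$ with probability $\mu(Z)$. With probability $1-\mu(A_s)$ it returns nothing.
- $\mathsf{test}(s,z)$ reports whether $z\in A_s$.

The overlaps of a set system are $\omega(e)=\mu(\bigcap_{s\in e}A_s)$.

A channel gives a set system with the same overlaps. Let $\mu$ be counting measure on $\mathbb O$ times Lebesgue measure, and let
$$A_s=\{(o,h):0<h\le\mathcal C_{s,o}\}.\tag{1}$$
To draw, run the channel and choose $h$ uniformly in $(0,\mathcal C_{s,o}]$. To test, make one evaluation.

## III. Finding the Two Leakiest Secrets

**Theorem 1.** *There is an algorithm that, given $\eta$ and query access to any channel with $n$ secrets, does the following with probability at least $2/3$. It makes*
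$$O\!\left(n\,\frac{\delta+\eta}{\eta^2}\,L^4\right)$$
*queries, and returns an $\eta$-leakiest pair and a number within $\eta$ of $\beta^*$. It does not need to know $\delta$.*

We outline the three ideas behind the proof.

**Overlap along paths.** Let $H$ be a sparse graph on the secrets. Count a point $z$ towards the overlap of $a$ and $b$ only if $H$ has a path from $a$ to $b$ all of whose sets contain $z$. The resulting quantity $\omega_H(a,b)$ never exceeds $\omega(a,b)$.

Suppose $H$ consists of $M$ pairs sampled from a distribution $x$. Then the expected shortfall on a new pair from $x$ is at most $n/M$. This is the sampling lemma of Karger, Klein and Tarjan [10], applied at every point $z$ and integrated.

**One estimate for all pairs.** Each secret draws a point and explores its connected component among the sets containing that point. The exploration stops at a random budget, an idea used by Chazelle, Rubinfeld and Trevisan [11] to count components. We choose the budget so that every component is reported with the same intensity, whatever its size.

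A reported component with $r$ secrets is evidence for $\binom r2$ pairs. We thus get unbiased estimates of all the values $\omega_H(a,b)$, at a cost nearly linear in the size of $H$. Using denser graphs at lower sampling rates, as in multilevel Monte Carlo [12], reduces the cost to $\tilde O(n)$ per estimate.

**Optimistic search.** In expectation, these estimates are too low for every pair, and almost exact on average under $x$. This is what the analysis of exponential weights with estimated losses requires [13]. A pair whose overlap has been missed gains weight, so later graphs are built around such pairs.

The argument proves the following general statement.

**Theorem 2.** *Consider a set system with $\mu(A_s)\le\Delta$ for all $s$, where $\Delta\in[\eta,1]$ is known. Let $\mathcal E$ be a family of nonempty subsets of $[n]$ of size at most $k\le n$. Let $c\in[0,\Delta]^{\mathcal E}$, and let $\mathcal X\subseteq\mathcal D(\mathcal E)$ be nonempty, compact and convex. With $O(k^3n\Delta L^4/\eta^2)$ draws and tests in expectation, one can find a random $\bar x\in\mathcal X$ such that*
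$$\mathbb E\,\langle\bar x,c+\omega\rangle\le\min_{x\in\mathcal X}\langle x,c+\omega\rangle+\eta.$$

**Discussion.** Neither the size of $\mathbb O$ nor any bound on likelihood ratios appears in Theorem 1. In the high-security regime one wants $\eta$ to be a fixed fraction of $\delta$, and the cost is then $\tilde O(n/\delta)$. Both theorems count only accesses to the system. The remaining computation is addressed in Section VI.

## IV. Lower Bounds

The bounds in this section hold for a sufficiently large finite output space, and for randomized algorithms that succeed with probability $2/3$.

**Theorem 3.** *Let $0<32\eta\le\Delta\le1$. Estimating $\beta^*$ within $\eta$ requires $\Omega(n\Delta/\eta^2)$ queries, even under the promise that $\delta\le\Delta$.*

So Theorem 1 is optimal up to the factor $L^4$. The next result shows that three natural approaches cannot achieve it. Call an algorithm *non-adaptive* if it decides in advance which secrets to run, and which rows to evaluate on the output of each run.

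**Proposition 1.**

1. *Estimating the largest overlap $\max_{a\ne b}\omega(a,b)$ within $0.1$ requires $\Omega(n^2)$ queries, even if $\beta^*\ge1/2$.*
2. *A non-adaptive algorithm requires $\Omega(n^2)$ queries to estimate $\beta^*$ within $0.1$.*
3. *Suppose instead that the channel is accessed only through measurements. A measurement takes an adaptively chosen prior $\pi$ and returns some number within $2^{-w}$ of $\beta(\pi,\mathcal C)$, for an integer $2\le w<n$. Then distinguishing $\beta^*=1/2$ from $\beta^*=0$ requires $\Omega(n^2/w^2)$ measurements.*

**Discussion.** Part 1 rules out estimating the whole distance matrix. Part 2 rules out importance sampling from one shared pool of outputs. Part 3 concerns the strategy of [1], which tries to save measurements of $\beta$: in the worst case, no pruning rule and no choice of priors saves more than a factor $O(w^2)$. The saving in Theorem 1 comes from reusing individual outputs.

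## V. Relation with Other Notions

Every algorithm in this section meets its stated accuracy and query bound with probability at least $2/3$.

### A. The risk of each secret

Privacy fairness is suggested in [1] as an application of Bayes security. A natural quantity for this purpose is $\beta^*_a=\min_{b\ne a}\omega(a,b)$, the security of $a$ against its most distinguishable alternative.

**Theorem 4.** *With $O(nL^5/\eta^2)$ queries one can find, for all secrets $a$ simultaneously, a secret $b_a\neq a$ with $\omega(a,b_a)\le\beta_a^*+\eta$ and a number within $\eta$ of $\beta^*_a$.*

### B. Between average and worst case

Let $\mathbf d$ be the vector of all pairwise total variation distances, so that $\delta=\|\mathbf d\|_\infty$. A norm is *monotone* if $\|u\|\le\|v\|$ whenever $|u|\le|v|$ coordinatewise.

**Corollary 1.** *For every monotone norm with $\|(1,\dots,1)\|=1$, one can estimate $\|\mathbf d\|$ within $\eta$ using $O(nL^4/\eta^2)$ queries.*

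After normalization, this covers the total advantage of the $r$ leakiest pairs, the weight of a maximum matching or cut, and the largest eigenvalue of the distance matrix. The corollary bounds only the number of queries.

### C. Approximate differential privacy

Bayes security corresponds to $(0,\delta)$-local differential privacy [1]. For $\varepsilon\ge0$ and an adjacency relation $\sim$ on the secrets, the smallest valid second privacy parameter is
$$\delta(\varepsilon)=\max_{a\sim b}\sum_o(\mathcal C_{a,o}-e^\varepsilon\mathcal C_{b,o})_+ .$$

**Corollary 2.** *For any nonempty adjacency relation, including the complete one of local differential privacy, $\delta(\varepsilon)$ can be estimated within $\eta$ using $O(ne^{2\varepsilon}(L+\varepsilon)^4/\eta^2)$ queries.*

### D. Adversaries with several guesses

Let $R_k^*(\pi,\mathcal C)$ and $G_k(\pi)$ be the optimal errors, with and without the output, of an adversary who may name $k<n$ secrets. Define $\beta^{*}_{(k)}$ as the minimum of $R_k^*/G_k$ over priors with $G_k>0$.

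**Corollary 3.** *We have $\beta^*_{(k)}=\min_{|e|=k+1}\omega(e)$. This value can be estimated within $\eta$ using $O(k^3nL^4/\eta^2)$ queries.*

The overlap of several rows is their Doeblin coefficient. Makur and Singh [15] study it as a multi-way version of total variation.

## VI. Running Time and Case Studies

A direct implementation of Theorem 1 keeps one weight per pair. At fixed accuracy this can be avoided, by reducing to an explicit farthest-pair problem in polylogarithmic dimension.

**Theorem 5.** *Fix $\eta\in(0,1/2)$. With probability at least $2/3$, one can find an $\eta$-leakiest pair and estimate $\beta^*$ within $\eta$, using $O_\eta(n\log^4n)$ queries and total time $O_\eta(n^{2-\gamma})$. Here $\gamma=\Omega(\eta^{1/3}/\log(1/\eta))$.*

**Parallel composition.** Let $\mathcal C=\mathcal C^1\|\cdots\|\mathcal C^r$, where each factor is an explicit $n\times m$ matrix. The composed channel has $m^r$ outputs, and its leakiest pair need not be that of its factors [1]. After building sampling tables, each query takes $O(r)$ operations. For fixed $\eta$, Theorem 5 therefore approximates $\beta^*(\mathcal C)$ in time
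$$O_\eta(nrm+nr\log^4n+n^{2-\gamma}).$$
This is nearly linear in the input size when $rm\ge n$. Simulating each pair separately takes order $n^2r$ operations.

**Black-box systems.** If only runs are available, one can fit a model $\tilde{\mathcal C}_s$ of each row that supports sampling and evaluation, and apply Theorem 1 to the models. If every model is within $\zeta$ of its row in total variation, the result is within $\eta+2\zeta$ of $\beta^*$, by the triangle inequality.

For rows with densities on $\mathbb R^d$, kernel estimators with suitable bandwidths achieve $\zeta\to0$ with no further assumptions [16]. This retains the consistency of existing black-box methods [2], while using $\tilde O(n/\eta^2)$ model evaluations. It does not reduce the data needed to fit a row.

## VII. Discussion and Conclusions

The reduction from all priors to all pairs in [1] makes Bayes security computable. We have shown that, given sampling and likelihood access, the search over pairs is also cheap in queries. Up to logarithmic factors, it costs as much as one pairwise comparison per secret, and this cannot be improved.

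**Further extensions.** Three questions remain open. The first is the exact logarithmic factor in Theorem 1. The second is the best running time, since we do not claim that Theorem 5 is optimal. The third is whether nearly optimal classifiers, trained on $\tilde O(n)$ pairs of secrets, can replace likelihood evaluations.

## Appendix

### A. Proof of Theorem 2

For a point $z$, let $S_z=\{s:z\in A_s\}$. Then $\int|S_z|\,d\mu=\sum_s\mu(A_s)\le n\Delta$.

Let $H$ be a finite list of members of $\mathcal E$, which we call *edges*. The *blocks of $H$ at $z$* are the connected components of the hypergraph on $S_z$ formed by the edges of $H$ contained in $S_z$. For nonempty $e\subseteq[n]$, define
$$\omega_H(e)=\mu\{z: e\text{ is contained in a block of }H\text{ at }z\}.$$
Then $\omega_H\le\omega$, and appending edges to $H$ cannot decrease $\omega_H$.

**Lemma 1.** *If $H$ consists of $M$ independent samples from $x\in\mathcal D(\mathcal E)$, then $\mathbb E\langle x,\omega-\omega_H\rangle\le n\Delta/M$.*

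*Proof.* Fix $z$, and let $e_1,e_2,\dots$ be independent samples from $x$. Say that $e$ is *missed at time $i$* if $e\subseteq S_z$ but $e$ lies in no block of $(e_1,\dots,e_i)$ at $z$. Let $p_i(z)$ be the expected $x$-mass of the sets missed at time $i$. The family of missed sets shrinks over time, so $p_i(z)$ is nonincreasing in $i$.

By independence, $p_i(z)$ is also the probability that $e_{i+1}$ is missed at time $i$. Whenever this happens, the number of blocks drops. Hence $\sum_ip_i(z)\le|S_z|$, and so $p_M(z)\le|S_z|/M$. Finally, $\mathbb E\langle x,\omega-\omega_H\rangle=\int p_M(z)\,d\mu$. ∎

Let $d(v)$ be one plus the number of edges of $H$ containing $v$. Write $d(K)=\sum_{v\in K}d(v)$ and $D=d([n])$.

**Procedure $\mathsf{Explore}(H,s)$.**

1. Call $\mathsf{draw}(s)$, and stop if it returns nothing. Otherwise let $z$ be the point, choose $U$ uniformly in $(0,1]$, and set $K=\{s\}$.
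2. While $d(K)\le d(s)/U$ and $K$ has an unprocessed element $v$, process $v$ as follows. For each edge of $H$ containing $v$, test all its elements at $z$, and add them to $K$ if all tests are positive.
3. If $d(K)\le d(s)/U$, *report* $(z,K)$.

**Lemma 2.** *For every bounded measurable $f$,*
$$\sum_s\mathbb E\big[f(z,K)\,\mathbf 1\{\mathsf{Explore}(H,s)\text{ reports}\}\big]=\int\sum_{K\text{ block at }z}f(z,K)\,d\mu .$$
*The expected numbers of tests of these $n$ calls sum to at most $kD(1+\ln D)$.*

*Proof.* Let $K_s(z)$ be the block of $s$ at $z$. The call reports exactly when $d(K_s(z))\le d(s)/U$, and it then reports this block. Given $z$, this has probability $d(s)/d(K_s(z))$. The left side is therefore
$$\int\sum_{s\in S_z}\frac{d(s)}{d(K_s(z))}\,f(z,K_s(z))\,d\mu .$$
The fractions sum to one within each block, which proves the identity.

Processing $v$ takes at most $k\,d(v)$ tests. The processed elements have total weight at most $\min\{D,d(s)/U\}$. The expectation of this minimum is $d(s)(1+\ln(D/d(s)))$. Summing over $s$ gives the bound. ∎

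**Procedure $\mathsf{Sketch}(x,J)$.**

1. Sample $2^Jn$ edges independently from $x$. For $0\le j\le J$, let $H_j$ be the first $2^jn$ of them. Set $g=0\in\mathbb R^{\mathcal E}$.
2. For each $j$ and $s$ independently, call $\mathsf{Explore}(H_j,s)$ with probability $2^{-j}$.
3. For each report $(z,K)$ at level $j$, add $2^j$ to $g(e)$ for every $e\subseteq K$. If $j\ge1$, skip those $e$ that lie in a block of $H_{j-1}$ at $z$.

Step 3 needs no tests. Indeed, an edge of $H_{j-1}$ that meets $K$ is contained in $S_z$ if and only if it is contained in $K$.

**Lemma 3.** *The vector $g$ is nonnegative. With squares taken coordinatewise, it satisfies:*

(a) $\mathbb E\,g(e)\le\omega(e)$ *for every $e\in\mathcal E$;*

(b) $\mathbb E\langle x,g\rangle\ge\langle x,\omega\rangle-2^{-J}\Delta$;

(c) $\mathbb E\langle x,g^2\rangle\le(2J+2)\Delta$.

*The expected number of draws and tests is $O\big(k^2n(J+1)\ln(2^{J+1}kn)\big)$.*

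*Proof.* Write $\omega_j=\omega_{H_j}$ and $\omega_{-1}=0$. Condition on the sampled edges. The contribution of level $j$ to $g(e)$ is $2^jN_j$, where $N_j$ is a sum of independent indicators, one per secret. Lemma 2 gives
$$\mathbb E[N_j\mid H_J]=2^{-j}\big(\omega_j(e)-\omega_{j-1}(e)\big).$$
The levels are conditionally independent, and the variance of $N_j$ is at most its mean. Hence
$$\mathbb E[g(e)\mid H_J]=\omega_J(e),\qquad \mathrm{Var}(g(e)\mid H_J)\le\sum_{j=0}^J2^j\big(\omega_j(e)-\omega_{j-1}(e)\big).$$
The first identity proves (a), and with Lemma 1 it proves (b).

For (c), the squared conditional mean and the term $j=0$ are each at most $\Delta$. For $j\ge1$, Lemma 1 gives
$$2^j\,\mathbb E\langle x,\omega_j-\omega_{j-1}\rangle\le2^j\,\mathbb E\langle x,\omega-\omega_{j-1}\rangle\le2\Delta .$$

At level $j$ we have $D\le2^{j+1}kn$. By Lemma 2, the level makes at most $2k^2n(1+\ln D)$ tests in expectation. All levels together make at most $2n$ draws in expectation. ∎

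We next recall the standard second-order bound for exponential weights. Fix $\lambda>0$, and let $y_1$ be uniform on $\mathcal E$. In round $t$, let $x_t$ minimize $\mathrm{KL}(x\|y_t)$ over $\mathcal X$. After receiving a loss vector $\ell_t\ge0$, let $y_{t+1}$ be the distribution proportional to $x_t\exp(-\lambda\ell_t)$.

**Lemma 4.** *For every $x\in\mathcal X$,*
$$\sum_{t=1}^T\langle x_t-x,\ell_t\rangle\le\frac{\ln|\mathcal E|}{\lambda}+\frac\lambda2\sum_{t=1}^T\langle x_t,\ell_t^2\rangle .$$

*Proof.* The Pythagorean inequality for projections onto convex sets [17] gives $\mathrm{KL}(x\|x_t)\le\mathrm{KL}(x\|y_t)$. Since $\exp(-u)\le1-u+u^2/2$ for $u\ge0$,
$$\begin{aligned}\mathrm{KL}(x\|y_{t+1})-\mathrm{KL}(x\|x_t)&=\lambda\langle x,\ell_t\rangle+\ln\langle x_t,\exp(-\lambda\ell_t)\rangle\\&\le\lambda\langle x-x_t,\ell_t\rangle+\tfrac{\lambda^2}2\langle x_t,\ell_t^2\rangle .\end{aligned}$$
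Sum over $t$ and use $\mathrm{KL}(x\|y_1)\le\ln|\mathcal E|$. ∎

*Proof of Theorem 2.* Set
$$J=\left\lceil\log_2\frac{2\Delta}{\eta}\right\rceil,\quad V=(4J+6)\Delta,\quad\lambda=\frac\eta{2V},\quad T=\left\lceil\frac{4\ln(2|\mathcal E|)}{\lambda\eta}\right\rceil .$$
Run exponential weights with $\ell_t=c+g_t$, where $g_t=\mathsf{Sketch}(x_t,J)$ uses fresh randomness. Output $\bar x=\frac1T\sum_tx_t$.

Let $x^*$ be a minimizer. Conditionally on the earlier rounds, Lemma 3 gives
$$\mathbb E\langle x^*,\ell_t\rangle\le\langle x^*,c+\omega\rangle,\qquad\mathbb E\langle x_t,\ell_t\rangle\ge\langle x_t,c+\omega\rangle-\eta/2,$$
and $\mathbb E\langle x_t,\ell_t^2\rangle\le2\Delta^2+2(2J+2)\Delta\le V$. Taking expectations in Lemma 4,
$$\mathbb E\langle\bar x-x^*,c+\omega\rangle\le\frac\eta2+\frac{\ln|\mathcal E|}{\lambda T}+\frac{\lambda V}2\le\eta .$$

Since $|\mathcal E|\le n^k$ and $J=O(L)$, we have $T=O(k\Delta L^2/\eta^2)$. Each round costs $O(k^2nL^2)$ in expectation. ∎

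When $\mathcal X=\mathcal D(\mathcal E)$, we obtain a single set by sampling it from $\bar x$. Its excess cost is nonnegative and has mean at most $\eta$. By Markov's inequality, it is at most $100\eta$ with probability $0.99$.

### B. Proof of Theorem 1

It suffices to reach accuracy $2\eta$ and then rescale $\eta$. Start from the sets (1), and put
$$B_s=A_s\,\triangle\,A_1,\qquad\nu=\mu/2,\qquad\tau_s=\nu(B_s)=\mathrm{tv}(\mathcal C_s,\mathcal C_1)\le\delta .$$
This is a set system whose operations take $O(1)$ queries. To draw from $B_s$, choose $A_s$ or $A_1$ with equal probability, draw from it, and keep the point if it is not in the other set. Since $B_a\triangle B_b=A_a\triangle A_b$,
$$\mathrm{tv}(\mathcal C_a,\mathcal C_b)=\tau_a+\tau_b-2\nu(B_a\cap B_b).\tag{2}$$

Each of the following steps succeeds with probability at least $0.99$.

*Step 1.* Make $O(\log n/\eta)$ draws from each $B_s$. By Chernoff bounds, the empirical success frequencies satisfy $\tau_s/2-\eta\le\tilde\tau_s\le2\tau_s+\eta$ for all $s$. Let $\Delta=\min\{1,2\max_s\tilde\tau_s+2\eta\}$. Then
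$$\max\{\eta,\max_s\tau_s\}\le\Delta\le4(\delta+\eta).$$

*Step 2.* Make $O(\Delta\log n/\eta^2)$ further draws from each $B_s$. By Bernstein's inequality, after clipping to $[0,\Delta]$, we get estimates with $|\hat\tau_s-\tau_s|\le\eta/8$ for all $s$.

*Step 3.* Apply Theorem 2 to the sets $B_s$, with accuracy $\eta/400$. Take $\mathcal E$ to be all pairs, $\mathcal X=\mathcal D(\mathcal E)$, and $c(a,b)=\Delta-(\hat\tau_a+\hat\tau_b)/2$. This gives a pair whose cost is within $\eta/4$ of the minimum. By (2), the cost of any pair is within $\eta/8$ of $\Delta-\mathrm{tv}(\mathcal C_a,\mathcal C_b)/2$. So the chosen pair has distance at least $\delta-\eta$.

*Step 4.* The chosen pair has distance at most $2\Delta$. Estimate it within $\eta$ by drawing $O(\Delta/\eta^2)$ points from $A_a$ and testing them against $A_b$.

With probability $0.99$, Step 3 uses at most 100 times its expected number of queries. A union bound completes the proof. ∎

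### C. Proofs of Section IV

We assume that $n$ is even. For odd $n$ in the paired construction below, add a copy of one row, which does not change $\beta^*$.

**The paired construction.** Split the secrets into $r=n/2$ pairs of *partners*. Fix $\Delta\in(0,1]$ and rationals $p_1,\dots,p_r\in[0,1]$. The secret on side $\sigma\in\{0,1\}$ of pair $i$ outputs:

- the symbol $\bot$, with probability $1-\Delta$;
- a uniform string $y\in\{0,1\}^r$ with $y_i=\sigma$, with probability $2\Delta/3$;
- a uniform element of its own set of $N$ *labels*, with probability $\Delta/3$.

The partners in pair $i$ share $(1-p_i)N$ labels, and non-partners share none. Non-partners are at distance $2\Delta/3$, and the partners in pair $i$ are at distance $\Delta(2+p_i)/3$. Therefore
$$\delta=\Delta\,(2+\max_ip_i)/3\le\Delta.\tag{3}$$

Name the labels by a uniformly random injection into a set of size $N^2$. Fix a query bound $q$, and let $N\to\infty$ through values that make each $p_iN$ an integer. With probability $1-o(1)$, no label is drawn twice, and no label is evaluated before it is drawn.

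Up to $o(1)$ in total variation, the interaction is thus the following ideal one. A label drawn from pair $i$ has a fresh, uninformative name. It is absent from the partner's set with probability $p_i$, independently of the past. This bit determines all evaluations at that label. No other answer depends on $p_1,\dots,p_r$.

*Proof of Theorem 3.* In experiment 0, all $p_i=1/2$. In experiment $i$, only $p_i$ changes, to $1/2+u$, for a rational $u\in[7\eta/\Delta,8\eta/\Delta]$. Note that $u\le1/4$. By (3), the two values of $\beta^*$ differ by more than $2\eta$.

Reveal each bit to the algorithm as soon as its label is drawn. Some pair $i$ receives at most $q/r$ runs in expectation in the ideal experiment 0. By the chain rule, the KL divergence between the ideal experiments 0 and $i$ is at most
$$\frac qr\cdot\frac\Delta3\cdot\Big(-\frac12\ln(1-4u^2)\Big)\le\frac{q\Delta u^2}{r}.$$
A correct algorithm forces their total variation distance to be at least $1/3-o(1)$. By Pinsker's inequality, the divergence is then at least $2/9-o(1)$. Hence $q=\Omega(r/(\Delta u^2))=\Omega(n\Delta/\eta^2)$. ∎

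*Proof of Proposition 1.* Say that an algorithm *checks* the pair $\{a,b\}$ if it evaluates one of these two rows on the output of a run of the other. With $q$ queries, it checks at most $q$ pairs.

*Part 1.* Let each row output $\bot$ with probability $1/2$, and otherwise one of its $N$ randomly named labels. In the first experiment, all label sets are disjoint. In the second, one uniformly random pair has equal label sets. The largest overlaps are $1/2$ and $1$, respectively.

As $N\to\infty$, the two interactions can be coupled to agree until the special pair is checked, except with probability $o(1)$. In the first experiment that pair is independent of the interaction. So $1/3\le q/\binom n2+o(1)$.

*Part 2.* Use the paired construction with $\Delta=1$ and a uniformly random pairing. In the first experiment, all $p_i=0$, so $\beta^*=1/3$. In the second, one uniformly chosen $p_i$ equals 1, so $\beta^*=0$.

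Again the interactions can be coupled to agree unless the special pair is checked, up to probability $o(1)$. This pair is uniform among all pairs, and the checks are fixed in advance. So $1/3\le q/\binom n2+o(1)$.

*Part 3.* For a distribution $Q$ on $\mathbb O=\{0,1\}^n$ with uniform marginals, define $\mathcal C_{s,o}=2o_sQ(o)$. Uniform $Q$ gives $\beta^*=1/2$. Conditioning it on $o_a\ne o_b$ gives $\beta^*=0$. Writing $S(u)=\{s:\pi_s>u\}$, we have
$$1-R^*(\pi,\mathcal C)=2\int_0^\infty Q\big(o_s=1\text{ for some }s\in S(u)\big)\,du .$$
The integrands for the two channels agree unless $a,b\in S(u)$. In that case they differ by $2^{-|S(u)|}$.

Order the secrets by decreasing prior probability, breaking ties by index. Suppose that $a$ and $b$ are not both among the first $w$. Then $a,b\in S(u)$ implies $|S(u)|\ge w+1$ and $u<G(\pi)$. So the two values of $\beta(\pi,\mathcal C)$ differ by at most $2^{-w}$, and the measurement may return the value for uniform $Q$.

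Each measurement therefore exposes at most $\binom w2$ choices of $\{a,b\}$. Choosing this pair uniformly gives $1/3\le q\binom w2/\binom n2$. ∎

### D. Proofs of Section V

*Proof of Theorem 4.* We work in phases with the sets (1). Let $W$ be the set of unresolved secrets, initially $[n]$. Put
$$\xi=\frac\eta{100},\quad J=\left\lceil\log_2\frac1\xi\right\rceil,\quad\lambda=\frac\xi{2J+2},\quad T=\left\lceil\frac{2\ln n}{\lambda\xi}\right\rceil .$$

In a phase, each $a\in W$ runs its own copy $x_t^a$ of exponential weights over the pairs containing $a$. Round $t$ computes
$$g_t=\mathsf{Sketch}\Big(\frac1{|W|}\sum_{a\in W}x_t^a,\;J\Big).$$
All copies receive the losses $\ell_t=\lambda^{-1}\ln(1+\lambda g_t)$; this transformation is familiar from implicit exploration [14]. It satisfies $g_t-\lambda g_t^2/2\le\ell_t\le g_t$.

After $T$ rounds, let $\bar\ell=\frac1T\sum_t\ell_t$ and $\theta_a=\min_{b\ne a}\bar\ell(a,b)$. Sample $\{a,b_a\}$ from $\frac1T\sum_tx_t^a$. Average Lemma 4 over $a\in W$, and use Lemma 3(b) and (c) with $\Delta=1$. This gives
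$$\mathbb E\,\frac1{|W|}\sum_{a\in W}\big(\omega(a,b_a)-\theta_a\big)\le2^{-J}+\frac{\ln n}{\lambda T}+\lambda(2J+2)\le3\xi .\tag{4}$$

Let $Z=\max_e(\bar\ell(e)-\omega(e))_+$, where $e$ ranges over pairs. By Lemma 3(a), conditionally on the earlier rounds,
$$\mathbb E\exp(\lambda\ell_t(e))=1+\lambda\,\mathbb Eg_t(e)\le\exp(\lambda\omega(e)).$$
Hence $\mathbb E\exp(\lambda TZ)\le1+\binom n2\le n^2$. It follows that $\mathbb EZ\le\xi$ and $\Pr[Z>\eta/4]\le n^{-48}$.

Each quantity $\omega(a,b_a)-\theta_a+Z$ is nonnegative. By (4) and Markov's inequality, the expected fraction of $a\in W$ with $\omega(a,b_a)>\theta_a+\eta/4$ is at most $0.16$.

Now estimate each $\omega(a,b_a)$ within $\eta/4$ from $O(\log n/\eta^2)$ fresh queries, with failure probability $n^{-48}$. Declare $a$ resolved if its estimate is at most $\theta_a+\eta/2$. If the estimates are accurate and $Z\le\eta/4$, a resolved secret satisfies
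$$\omega(a,b_a)\le\theta_a+3\eta/4\le\beta_a^*+\eta .$$
Its estimate then lies in $[\beta_a^*-\eta/4,\ \beta_a^*+3\eta/4]$.

The expected size of $W$ at least halves in each phase. So $W$ is empty after $\lceil\log_2(100n)\rceil$ phases with probability $0.99$. Each phase costs $O(nL^4/\eta^2)$ queries in expectation. Markov's inequality and a union bound finish the proof. ∎

The three corollaries use the same final step. With $c=0$, run Theorem 2 at $1/200$ of the target accuracy, and apply Markov's inequality to the excess cost and to the query count. Then estimate $\langle\bar x,\omega\rangle$ directly: repeatedly sample $e\sim\bar x$, draw from one of its sets, and test the others.

*Proof of Corollary 1.* By duality and monotonicity, $\|\mathbf d\|$ is the maximum of $\langle x,\mathbf d\rangle$ over nonnegative $x$ in the dual unit ball. Every such $x$ has total mass at most 1. Put the missing mass on the singleton $\{1\}$, whose overlap is 1. The resulting distributions form a compact convex set $\mathcal X$, and $\|\mathbf d\|=1-\min_{x\in\mathcal X}\langle x,\omega\rangle$. ∎

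*Proof of Corollary 2.* Use the measure $e^{-\varepsilon}\mu$ and $2n$ sets: the $A_s$ of (1), and
$$A_s'=\{(o,h):0<h\le e^\varepsilon\mathcal C_{s,o}\}.$$
All have measure at most 1, and their operations take $O(1)$ queries. The overlap of $A_a$ and $A_b'$ is
$$e^{-\varepsilon}\Big(1-\sum_o(\mathcal C_{a,o}-e^\varepsilon\mathcal C_{b,o})_+\Big).$$
Minimize it over $a\sim b$, to accuracy $e^{-\varepsilon}\eta$. ∎

*Proof of Corollary 3.* Order the secrets so that $\pi_1\ge\dots\ge\pi_n$. For any $v\in\mathbb R_{\ge0}^n$ and any list $I$ of $k$ secrets,
$$\sum_{s\notin I}v_s\ge\sum_{j>k}\min\{v_1,\dots,v_k,v_j\}.$$
To see this, charge the term $j$ to $v_j$ if $j\notin I$. The indices $j>k$ inside $I$ are as numerous as the indices $i\le k$ outside $I$, so charge the remaining terms to distinct such $v_i$.

Apply this inequality with $v_s=\pi_s\mathcal C_{s,o}$ and the optimal list for $o$, and sum over $o$. This gives
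$$R_k^*(\pi,\mathcal C)\ge\sum_{j>k}\pi_j\,\omega(\{1,\dots,k,j\})\ge G_k(\pi)\min_{|e|=k+1}\omega(e).$$
The uniform prior on a minimizing $e$ attains equality. Now apply Theorem 2 to all sets of size $k+1$. ∎

### E. Proof of Theorem 5

We use the following result of Alman, Chan and Williams [5]. Fix $\eta\in(0,1/2)$. Given $r$ red and $r$ blue points with polylogarithmic dimension and polynomially bounded integer coordinates, a randomized algorithm finds a $(1+\eta)$-approximate farthest red–blue pair in $\ell_1$, with high probability. It takes time $\tilde O(r^{2-\gamma_0})$, where $\gamma_0=\Omega(\eta^{1/3}/\log(1/\eta))$.

We reach accuracy $O(\eta)$ for large $n$, and then rescale $\eta$. Constants may depend on $\eta$, except in this accuracy bound and in the exponent. We use the sets (1).

*Step 1: search a random subset of pairs.* Let $\mathcal E'$ consist of $\lceil n^{3/2}\rceil$ independent uniform pairs. Run exponential weights on $\mathcal D(\mathcal E')$ with $\lambda=\eta$ for $T=\lceil20\ln n/\eta^2\rceil$ rounds, with the following losses.

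In round $t$, sample a list $H$ of $\lceil n/\eta\rceil$ edges from $x_t$, and call $\mathsf{Explore}(H,s)$ once for each $s$. For *every* nonempty $e\subseteq[n]$, let $g_t(e)$ be the number of reported blocks containing $e$. Given $H$, this is a sum of independent indicators, with mean $\omega_H(e)$ by Lemma 2. The mean is 1 for singletons, and $\mathbb Eg_t(e)^2\le2$ in general.

Name each report by its round and its calling secret. Let $P_a\subseteq[T]\times[n]$ be the set of reports whose block contains $a$. Put
$$\bar g=\frac1T\sum_tg_t,\qquad\theta=\min_{e\in\mathcal E'}\bar g(e).$$
Thus $\bar g(a,b)=|P_a\cap P_b|/T$. Sample $\hat e$ from $\frac1T\sum_tx_t$. Lemmas 1 and 4 give $\mathbb E[\omega(\hat e)-\theta]\le3\eta$.

For $u=\eta/2$, conditionally on the earlier rounds, we have $\mathbb E\exp(ug_t(e))\le\exp(u\omega(e)+u^2)$. Therefore
$$\mathbb E\exp\big(uT(\bar g(e)-\omega(e)-\eta)\big)\le n^{-5}.$$
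For singletons, the corresponding bound also holds for the lower tail. So with probability $1-o(1)$, for all pairs $e$ and secrets $a$,
$$\bar g(e)\le\omega(e)+\eta,\qquad(1-\eta)T\le|P_a|\le(1+\eta)T.\tag{5}$$

The same moment bound shows that $Z=\max_e(\bar g(e)-\omega(e))_+$, taken over pairs, has mean at most $2\eta$. The variable $\omega(\hat e)-\theta+Z$ is nonnegative and has mean at most $5\eta$. So with probability $0.99$,
$$\omega(\hat e)\le\theta+500\eta.\tag{6}$$

*Step 2: few pairs remain suspicious.* Call a pair *suspicious* if $\bar g(a,b)<\theta$. No pair in $\mathcal E'$ is suspicious. We use a counting argument in the style of [18].

Under (5), the tuple $(P_1,\dots,P_n,\theta)$ takes one of at most $(2T+1)(nT+1)^{2nT}=\exp(O(n\log^2n))$ values. For a fixed value with more than $n^{1.6}$ suspicious pairs, $\mathcal E'$ avoids all of them with probability at most $\exp(-n^{1.1})$. Hence, with probability $1-o(1)$, there are at most $n^{1.6}$ suspicious pairs.

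*Step 3: build a short list.* Hash the reports independently into $1000T^2$ buckets. Let $v_a$ be the vector of bucket counts of $P_a$, and let $\rho(a,b)=\|v_a-v_b\|_1/(2T)$. Hashing cannot increase $\ell_1$ distances, so (5) gives
$$\rho(a,b)\le1-\bar g(a,b)+\eta\le1+\eta\quad\text{for all }a\ne b.\tag{7}$$
Fix a leakiest pair $e^*=\{a^*,b^*\}$. With probability $0.99$, no two reports of $P_{a^*}\cup P_{b^*}$ collide. Then (5) gives
$$\rho(a^*,b^*)\ge1-\bar g(e^*)-\eta\ge1-\beta^*-2\eta .$$

Split the secrets into groups of size about $n^{0.1}$. For every two groups, equal or not, run the algorithm of [5] on their vectors $v_a$. If it returns a suspicious pair, add all pairs between these two groups to a list $\mathcal E''$. By Step 2, $|\mathcal E''|=O(n^{1.8})$. The total time for these calls is $\tilde O(n^{2-\gamma_0/10})$.

Suppose that $\beta^*<\theta-6\eta$. With high probability, the call for the groups of $a^*$ and $b^*$ returns $(a,b)$ with
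$$\rho(a,b)\ge\frac{\rho(a^*,b^*)}{1+\eta}\ge\rho(a^*,b^*)-\eta>1-\theta+3\eta .$$
The right side is positive, since $\theta\le1+\eta$ by (5), so $a\neq b$. By (7) this pair is suspicious, and hence $e^*\in\mathcal E''$.

If instead $\beta^*\ge\theta-6\eta$, then (6) shows that $\hat e$ is $506\eta$-leakiest. In both cases, $\mathcal E''\cup\{\hat e\}$ contains an $O(\eta)$-leakiest pair.

*Step 4: finish.* Apply Theorem 2 to all distributions on $\mathcal E''\cup\{\hat e\}$, with $c=0$ and $\Delta=1$. Sample a pair from the result, and estimate its overlap directly.

In each sketch, a given secret lies in at most two reported blocks in expectation, by Lemma 2. Store these blocks with the secret, together with its sub-block at the preceding level. The loss of a pair is then computed by comparing two short lists. So Steps 1 and 4 take expected time $\tilde O(n^{1.8})$ and make $O(n\log^4n)$ queries in expectation.

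Stop the algorithm if either resource exceeds 100 times its expected bound. The failure probabilities sum to less than $1/3$. Absorbing logarithmic factors into the exponent gives the theorem. ∎
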